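# Topological layers are exponentially easier to learn than edges in linear non-Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear non-Gaussian directed acyclic graph (DAG) can be learned by finding its topological layers and the parents of each node. We determine the minimax sample size of both tasks, with no condition on the covariance matrix and no faithfulness assumption. Consider $p$ nodes, $T$ layers, Markov blankets of size at most $d$, a fixed in-degree bound $J$, and edge weights with magnitudes in a fixed interval $[b_0,b]$. The layers require order $\log p$ observations. The edges require order $\min\{d,\Gamma_T\}\log p$, where $\Gamma_T$ is explicit, grows exponentially in $T$ exactly when $b>1/J$, and changes form again at $b=1/\sqrt J$. If the weights are drawn at random, the order becomes $\min\{d,\Gamma_T,\log p\}\log p$. For in-degree two, magnitudes in $[1/2,3/2]$ and $\log_2p$ layers, these three sample sizes are $\log p$, $p\log p$ and $\log^2p$. One estimator attains all three rates, using only four moments of the noise.

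## 1 Introduction

In a linear structural equation model with independent non-Gaussian noises, the distribution of the observations determines the underlying DAG (Shimizu et al., 2006). When there are many nodes, it matters which features of the DAG govern the sample size needed to find it.

Several high dimensional guarantees are known. Wang and Drton (2020) adapt DirectLiNGAM (Shimizu et al., 2011) to graphs of small in-degree $J$, under moment and eigenvalue bounds and a quantitative form of parental faithfulness. Zhao, He and Wang (2021) remove faithfulness by recovering the DAG one topological layer at a time. For sub-Gaussian noise, their sample size is a power of the number of layers $T$, times $d^6$, times more than the cube of $\log p$. Here $d$ is the size of the largest Markov blanket. Under moment conditions alone, it is polynomial in $p$. They assume incoherence, an eigenvalue bound and a gap in distance covariance. Oh, Han and Park (2025) obtain the order $J\log(p/J)$ for sub-Gaussian noise. Their extension to cyclic graphs (Oh et al., 2026) assumes two-sided eigenvalue bounds and separation margins.

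Such conditions can conceal the effect of the graph. For example, if the weights stay away from zero and the noise variances are bounded, a lower bound on the eigenvalues of the covariance matrix forces all out-degrees to be bounded. The closest work that avoids eigenvalue conditions is Daskalakis, Kandiros and Yao (2025), on Gaussian DAGs with equal variances. For weights bounded away from zero, they find a causal ordering from $O(J\log p)$ observations and the edges from $O(\tau J\log p)$. Here $\tau$ is one plus the largest sum of squared weights leaving a node. They also prove a lower bound of order $\tau\log p$. These bounds do not involve depth, and they can be far from the truth on a given family of graphs. A star has $\tau$ of order $p$, yet it can be learned from $O(\log p)$ observations.

In this paper, we constrain only the graph, the weights and the noises, and we find the exact dependence on $p$, $T$ and $d$. For fixed $J\ge2$ and largest weight magnitude $b$, put

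$$
\Gamma_T=\begin{cases}
1, & b\le 1/J,\\
(bJ)^{2T}, & 1/J<b<1/\sqrt J,\\
J^T/T, & b=1/\sqrt J,\\
J^T, & b>1/\sqrt J.
\end{cases}\tag{1}
$$

Up to constant factors, the minimax sample sizes are as follows.

| Target | Sample size |
|---|---|
| Topological layers | $\log p$ |
| Edges, arbitrary weights | $\min\{d,\Gamma_T\}\log p$ |
| Edges, random weights | $\min\{d,\Gamma_T,\log p\}\log p$ |

The main contribution is this set of matching bounds, which shows how far the guarantee of Zhao et al. (2021) can be extended. For the layers, the dependence on $d$ and $T$ can be removed. For the edges, $d^6$ can be lowered to $d$, but depth then has an unavoidable exponential cost. A DAG with two parents per node and logarithmically many layers can require more observations than it has nodes. Random weights, which are common in simulations, cap this cost at one extra factor of $\log p$, and that factor is necessary.

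Section 2 describes the model. Section 3 explains why layers and edges behave differently, and Section 4 gives the estimator. Section 5 states the upper and lower bounds, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Preambles

Let $\mathcal G$ be a DAG on $\mathcal N=\{1,\dots,p\}$. Write $\mathrm{pa}_l$, $\mathrm{ch}_l$, $\mathrm{an}_l$ and $\mathrm{de}_l$ for the parents, children, ancestors and descendants of $l$, none of which contains $l$. For $F\subseteq\mathcal N$, let $\mathrm{An}(F)$ consist of $F$ and all its ancestors. Call $F$ *ancestral* if $\mathrm{An}(F)=F$. The Markov blanket of a node consists of its parents, its children and the other parents of its children.

Following Zhao et al. (2021), the layer $\mathcal A_t$ is the set of nodes whose longest directed path to a leaf has $t$ edges. Longest paths correspond to longest chains in the ancestor relation, so the sets $\mathrm{an}_l$ determine the layers.

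We observe $n$ independent copies of $x=(x_1,\dots,x_p)^\top$, where

$$
x_l=\sum_{k\in\mathrm{pa}_l}\beta_{lk}x_k+\epsilon_l=\beta_l^\top x+\epsilon_l .
$$

Let $B=(\beta_{lk})$, $W=I-B$ and $A=W^{-1}=(a_{lk})$, so that $x=A\epsilon$. The total effect $a_{lk}$ is the sum, over directed paths from $k$ to $l$, of the products of the weights, and $a_{kk}=1$. Let $\Sigma$ be the covariance matrix of $x$.

Fix $J\ge2$, $0<b_0<b$, $K\ge6$ and $0<\kappa\le0.06$.

**Assumption 1.** Every node has at most $J$ parents, and $b_0\le|\beta_{lk}|\le b$ on every edge.

**Assumption 2.** The noises are independent and centered. Their variances $\sigma_l^2$ lie in $[1/K,K]$, and

$$
E\epsilon_l^4\le K\sigma_l^4,\qquad \sup_t|P(\epsilon_l\le\sigma_lt)-\Phi(t)|\ge\kappa,
$$

where $\Phi$ is the standard normal distribution function.

The ranges of $K$ and $\kappa$ ensure that the Laplace law with unit variance is allowed, as one sees by taking $t=1/2$. Expanding the fourth power shows that every linear combination $Y$ of the noises satisfies

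$$
EY^4\le K(EY^2)^2. \tag{2}
$$

For $2\le T\le p$ and $1\le d\le p$, let $\mathbb G(p,T,d)$ be the set of DAGs with in-degree at most $J$, at most $T$ layers, and Markov blankets of size at most $d$. Each quantity below is the least $n$ at which some estimator has error probability at most $1/4$, for all graphs in $\mathbb G(p,T,d)$ and all noises satisfying Assumption 2.

- $n_{\rm layer}$: the target is the layers, and the weights are arbitrary subject to Assumption 1.
- $n_{\rm edge}$: the target is $\mathcal G$, and the weights are arbitrary subject to Assumption 1.
- $n_{\rm rand}$: the target is $\mathcal G$, and the weights are drawn once, independently, from the uniform law $\mu$ on $[-b,-b_0]\cup[b_0,b]$. The error probability includes this draw.

Positive constants $c,C,C_1$, and those implicit in $\asymp$, depend only on $(J,b_0,b,K,\kappa)$. Constants written $C^*$ depend only on $(b_0,b,K,\kappa)$. The values of $c$, $C$ and $C^*$ may change from line to line.

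## 3 Topological layers and directed edges

### 3.1 Reconstruction of the layers

We use the classical theorem of Darmois (1953) and Skitovitch (1953).

**Lemma 1.** *Let $s_1,\dots,s_m$ be independent. If $\sum_ic_is_i$ and $\sum_ic_i's_i$ are independent, then every $s_i$ with $c_ic_i'\ne0$ is Gaussian or constant.*

As in Blum, Kiefer and Rosenblatt (1961), we measure dependence by

$$
\Delta(Y,Z)=\sup_{s,t}\big|P(Y\le s,Z\le t)-P(Y\le s)P(Z\le t)\big|.
$$

For $S\subseteq\mathcal N$, let $\mathcal C(S)$ be the set of vectors supported on at most $J$ nodes of $S$ whose nonzero entries have magnitude at least $b_0$. It includes the zero vector.

**Theorem 1.** *There is $\delta>0$, depending only on $(b_0,K,\kappa)$, such that the following holds under Assumptions 1 and 2. Let $S$ be ancestral, $l\notin S$, $\theta\in\mathcal C(S)$ and $V=x_l-\theta^\top x$. If $EV^2\le32K^2$ and $\Delta(V,\epsilon_l-rV)\le\delta$ for some real $r$, then*

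$$
\mathrm{an}_l=\mathrm{An}(\operatorname{supp}\theta).
$$

*In particular, $S\cup\{l\}$ is ancestral.*

The tolerance $\delta$ does not depend on the graph. A regression that passes this approximate independence check may have the wrong parents, but it must have the right ancestors. The proof uses the fact that a parent with no descendant among the other parents cannot have its effect cancelled. Wang and Drton (2020, Corollary 2) use that fact to identify a causal ordering.

### 3.2 An illustrative example

Let a node $o$ have $m=2^H$ children. Add these children in pairs along a binary tree that ends at a node $z$. With all weights and noise variances equal to one,

$$
x_z=m(x_o+\xi),\qquad E\xi^2=(2m-1)/m^2<2/m.
$$

Now compare two equations for a further node $y$:

$$
x_y=x_z+\epsilon_y,\qquad\qquad x_y=(1-1/m)x_z+x_o+\epsilon_y .
$$

The two DAGs have in-degree two, the same ancestor sets and the same $H+3$ layers. All weights are positive, so no paths cancel. The second DAG has an extra edge of weight one, yet the two right-hand sides differ only by $\xi$. With Laplace noise, telling them apart takes at least a constant times $2^H$ observations.

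## 4 DAG learning algorithm

Let $\widehat P$ and $\widehat\Delta$ be the empirical versions of $P$ and $\Delta$. A linear form $V$ in $x$ is *accepted* if both of the following hold.

- (a) $\widehat P(|V|>4K)\le1/(8K)$.
- (b) For every $w$ with at most $J+1$ nonzero entries, there is a real $r$ with $\widehat\Delta(V,w^\top x-rV)\le\delta/2$.

Condition (b) extends the exogeneity check of DirectLiNGAM from single coordinates to all sparse linear forms. The unknown $\epsilon_l$ in Theorem 1 is one of these forms.

To select parents, split the sample into $N$ blocks of size $\lfloor n/N\rfloor$, where $N$ is the least odd integer with $N\ge16(J+1)\log p$. Given $l$ and $F$, regress $x_l$ on $x_F$ by least squares in each block, returning zero if the design is singular. Let $\widehat\beta_{lk}^F$ be the median over the blocks of the coefficient of $x_k$, and put

$$
\widehat Q_l(F)=\{k\in F:|\widehat\beta^F_{lk}|>b_0/2\}.
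$$

**Algorithm 1.**

1. Set $S=\emptyset$.
2. Repeat until $S=\mathcal N$:
   - Find $l\notin S$ and $\theta\in\mathcal C(S)$ such that $x_l-\theta^\top x$ is accepted.
   - Set $\widehat{\mathrm{an}}_l=\bigcup_{k\in\operatorname{supp}\theta}(\{k\}\cup\widehat{\mathrm{an}}_k)$, and add $l$ to $S$.
3. Compute the layers from the sets $\widehat{\mathrm{an}}_l$.
4. For each $l$, find $Q\subseteq\widehat{\mathrm{an}}_l$ with $|Q|\le J$ such that $\widehat Q_l(F)=Q$ whenever $Q\subseteq F\subseteq\widehat{\mathrm{an}}_l$ and $|F|\le2J$. Set $\widehat{\mathrm{pa}}_l=Q$.
5. Return the layers and the resulting graph $\widehat{\mathcal G}$.

If a search fails, the remaining output is arbitrary. The superset check in Step 4 follows Misra, Vuffray and Lokhov (2020) and Daskalakis et al. (2025). Taking medians over blocks is a standard way to handle heavy tails; see Hsu and Sabato (2016). The algorithm does not use $T$, $d$ or $b$.

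### 4.1 Computational complexity

Both searches examine $p^{O(J)}$ supports. The conditions in Step 2 concern signs of quadratic polynomials in $O(J)$ real variables. For fixed $J$, cylindrical algebraic decomposition therefore decides them with polynomially many arithmetic operations (Basu, Pollack and Roy, 2006). The algorithm serves to establish sample sizes and is not meant to compete in speed with that of Zhao et al. (2021).

## 5 Statistical guarantees

Assumptions 1 and 2 are in force throughout, and $\mathcal G\in\mathbb G(p,T,d)$.

**Theorem 2 (Recovery of the layers).** *If $n\ge C^*J\log p$, then Algorithm 1 recovers all ancestor sets and all layers with probability at least $1-1/p$.*

As is usual in variable selection (Wainwright, 2009), the cost of the edges depends on how well one variable can be predicted from a few others. Define

$$
L=\max\big\{(\Sigma_{FF}^{-1})_{kk}:k\in F\subseteq\mathcal N,\ |F|\le2J\big\},
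$$

where $\Sigma_{FF}^{-1}$ is the inverse of the submatrix $\Sigma_{FF}$.

**Lemma 2.** *If $n\ge C^*J(J+L)\log p$, then $P(\widehat{\mathcal G}=\mathcal G)\ge1-2/p$.*

The central question is thus how large $L$ can be.

**Theorem 3 (Collinearity among few nodes).**

*(i) We have $L\le K(1+b^2d)$ and $L\le C\,\Gamma_T$.*

*(ii) Fix the graph and the magnitudes of the weights, and choose their signs independently and uniformly. Then $L\le C^*J\log p$ with probability at least $1-1/p$.*

The bound in terms of $d$ corresponds to the parameter $\tau$ of Daskalakis et al. (2025). The other two bounds hold however large the hubs are. The next lemma shows that $\Gamma_T$ is attained, by a graph with only $O(\Gamma_T)$ nodes and on a set of weights that is not too small.

**Lemma 3 (Amplifiers).** *Suppose $bJ>1$. There is $C_1\ge1$ such that, for every $H\ge4$, there are a DAG with a source $o$ and a sink $z$, and a set $\mathcal B$ of weight vectors with entries in $[b_0,b]$, with the following properties.*

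*(i) The DAG has in-degree at most $J$, $H+2$ layers and at most $C_1\Gamma_H$ nodes.*

*(ii) Independent weights with law $\mu$ fall in $\mathcal B$ with probability at least $\exp(-C_1\Gamma_H)$.*

*(iii) For weights in $\mathcal B$ and unit noise variances, $x_z=g(x_o+\xi)$, where $g>0$ depends only on the weights and $g^{-2}\le E\xi^2\le C_1/\Gamma_H$.*

The two thresholds in (1) can be seen in a $J$-ary version of the tree in Section 3.2. At each level, the signal from $o$ is multiplied by $bJ$, and the variance of the accumulated noise is multiplied by $b^2J$. The signal grows when $bJ>1$, and the noise entering near $o$ dominates when $b^2J>1$. The second threshold resembles the Kesten–Stigum threshold for broadcasting on trees. Our proofs likewise use an analogy with electrical networks that is familiar there (Evans et al., 2000).

**Theorem 4 (Lower bounds).** *There are $c,D_0>0$, depending only on $(J,b_0,b)$, such that the following hold for every estimator of $\mathcal G$. They hold even if the estimator is given the ancestor sets and knows that all noises are Laplace with unit variance.*

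*(i) Let $D=\min\{d,\Gamma_T\}\ge D_0$. If $n\le cD\log p$, the error probability is at least $1/2$ for some graph in $\mathbb G(p,T,d)$ with weights in $[b_0,b]$. If $n\le cD$, the expected number of missing or false edges is at least $p/16$ for some such model.*

*(ii) Let $D=\min\{d,\Gamma_T,\log p\}\ge D_0$. If $n\le cD\log p$, the error probability is at least $1/2$ for some graph in $\mathbb G(p,T,d)$ with independent weights of law $\mu$.*

The reason for part (ii) is that the graph can hold about $p/\log p$ components of logarithmic size. Random weights turn polynomially many of them into amplifiers, and exact recovery requires a correct decision in every one.

**Theorem 5 (Minimax sample sizes).** *For all sufficiently large $p$, uniformly over $2\le T\le p$ and $1\le d\le p$,*

$$
n_{\rm layer}\asymp\log p,\qquad
n_{\rm edge}\asymp\min\{d,\Gamma_T\}\log p,\qquad
n_{\rm rand}\asymp\min\{d,\Gamma_T,\log p\}\log p .
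$$

*Algorithm 1 attains all three rates.*

Taking $J=2$, $[b_0,b]=[1/2,3/2]$, $T=\lceil\log_2p\rceil$ and $d=p$ gives the orders $\log p$, $p\log p$ and $\log^2p$ stated in the abstract.

Theorem 5 also covers both simulation designs of Zhao et al. (2021), for suitable $K$ and $\kappa$. Their hub graph has $T=2$, so $O(\log p)$ observations suffice although $d=p-1$. Their preferential attachment graph has $J=2$ and random weights, so $O(\log^2p)$ observations suffice for every realization of the graph.

The upper bounds remain useful when $J$ grows.

**Corollary 1.** *If $J\le d$ and $n\ge C^*Jd\log p$, then $P(\widehat{\mathcal G}=\mathcal G)\ge1-2/p$. If the signs of the weights are independent and uniform, then $n\ge C^*J^2\log^2p$ gives $P(\widehat{\mathcal G}=\mathcal G)\ge1-3/p$, for any $T$ and $d$.*

The in-degree never exceeds $d$. Hence order $d^2\log p$ observations always suffice under Assumptions 1 and 2, with no factor in $T$ and only four moments.

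## 6 Discussion

Layers and edges can be recovered by one procedure, but their statistical costs differ by as much as a factor of $p$. The cost of the edges comes from many paths that leave one node and meet again. Theorem 5 quantifies how depth, weight size and random signs limit this effect.

The hard examples have large marginal variances. They therefore fall outside the eigenvalue condition of Zhao et al. (2021) and do not contradict their theorem. They show what is possible once conditions on the covariance matrix are removed. The lower bounds use the Laplace law only through a quadratic bound on the divergence between its shifts, so they also hold for logistic noise and for Gaussian noise with equal variances.

The rates are sharp for fixed $J$, $b_0$, $b$, $K$ and $\kappa$. We do not determine the optimal dependence on these parameters, and $\delta$ comes from a compactness argument that gives no explicit value. It remains open whether a practical algorithm attains the same rates.

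## Appendix

### A.1 Proof of Theorem 1

Put $\eta=b_0/(2\sqrt K)$. We first show that some $\delta>0$ has the following property.

*Claim.* Let $U$ satisfy Assumption 2. Let $R$ be centered and independent of $U$, with $ER^2\le32K^2$ and $ER^4\le K(ER^2)^2$. Put $V=U+R$. If $\Delta(V,U-rV)\le\delta$ for some $r$, then $ER^2\le\eta^2$.

Suppose not. Then there are such triples $(U_i,R_i,r_i)$ with $ER_i^2>\eta^2$ and $\Delta(V_i,U_i-r_iV_i)\to0$. Put

$$
(\alpha_i,\gamma_i)=\frac{(1,r_i)}{\sqrt{1+r_i^2}},\qquad Z_i=\alpha_iU_i-\gamma_iV_i .
$$

Positive rescaling does not change $\Delta$, so $\Delta(V_i,Z_i)\to0$.

Along a subsequence, $(\alpha_i,\gamma_i)$ tends to a unit vector $(\alpha,\gamma)$, and $(U_i,R_i)$ converges in law to an independent pair $(U,R)$. Fourth moments are bounded, so first and second moments converge. Thus $U$ and $R$ are centered, $EU^2\ge1/K$ and $ER^2\ge\eta^2$. Moreover, $U$ is not Gaussian. Otherwise the distribution functions of the standardized $U_i$ would converge uniformly to $\Phi$, contrary to Assumption 2.

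The joint distribution function of

$$
V=U+R,\qquad Z=(\alpha-\gamma)U-\gamma R
$$

factorizes at all continuity points of its marginals. Hence $V$ and $Z$ are independent, and Lemma 1 gives $\alpha=\gamma$. Then $\gamma\ne0$, so $R$ is independent of $V$. This gives $0=E(RV)=ER^2$, a contradiction. The claim follows.

Now take $U=\epsilon_l$ and $R=(\beta_l-\theta)^\top x$. Since $S$ is ancestral and $l\notin S$, the set $F=\mathrm{pa}_l\cup\operatorname{supp}\theta$ contains neither $l$ nor a descendant of $l$. So $R$ is independent of $U$, and $ER^2\le EV^2\le32K^2$. By (2) and the claim, $ER^2\le\eta^2$.

Call $k\in F$ *terminal* if it has no descendant in $F$. For such $k$, the coefficient of $\epsilon_k$ in $R$ is $\beta_{lk}-\theta_k$. Therefore

$$
|\beta_{lk}-\theta_k|\le\eta/\sigma_k\le b_0/2 .
$$

At least one of $\beta_{lk}$ and $\theta_k$ has magnitude at least $b_0$, so both are nonzero. Thus every terminal node lies in both $\mathrm{pa}_l$ and $\operatorname{supp}\theta$. Every other node of $F$ is an ancestor of a terminal node. Hence

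$$
\mathrm{an}_l=\mathrm{An}(\mathrm{pa}_l)=\mathrm{An}(F)=\mathrm{An}(\operatorname{supp}\theta)\subseteq S.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Consider the sets $\{v^\top x\le s,\ w^\top x\le t\}$ for which $v$ and $w$ together involve at most $2J+2$ coordinates. For each choice of coordinates, these are intersections of two half-spaces, and they form a class of VC dimension $O(J)$.

For a class of VC dimension $h$, the supremum of $|\widehat P-P|$ is at most $O(\sqrt{h/n})+u$ with probability at least $1-\exp(-2nu^2)$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. Take a union bound over at most $p^{2J+2}$ choices of coordinates. If $n\ge C^*J\log p$, then with probability at least $1-1/p$ all these sets satisfy

$$
|\widehat P-P|\le\zeta:=\min\{\delta/6,\ 1/(16K)\}.
$$

Work on this event. For every pair of forms in condition (b), $|\widehat\Delta-\Delta|\le3\zeta\le\delta/2$. The probability in condition (a) is estimated to within $\zeta$.

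Suppose inductively that $S\ne\mathcal N$ is ancestral and that $\widehat{\mathrm{an}}_k=\mathrm{an}_k$ for all $k\in S$.

*Some pair is accepted.* Choose $l\notin S$ with $\mathrm{pa}_l\subseteq S$, and take $\theta=\beta_l$, so that $V=\epsilon_l$. Chebyshev's inequality gives $P(|V|>4K)\le1/(16K)$, which implies (a). Given $w$, let $r$ be the coefficient of $\epsilon_l$ in $w^\top x$. Then $w^\top x-rV$ is independent of $V$, which implies (b).

*Every accepted pair gives the right ancestors.* Condition (a) gives $P(V^2>16K^2)\le3/(16K)$. By (2) and the Paley–Zygmund inequality, $P(V^2>EV^2/2)\ge1/(4K)$. Hence $EV^2\le32K^2$. The form $\epsilon_l=x_l-\beta_l^\top x$ has at most $J+1$ nonzero coefficients, so (b) gives $\Delta(V,\epsilon_l-rV)\le\delta$ for some $r$. By Theorem 1, $\widehat{\mathrm{an}}_l=\mathrm{an}_l$ and $S\cup\{l\}$ is ancestral. This completes the induction. $\blacksquare$

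### A.3 Proof of Lemma 2

We use the following consequence of Oliveira (2016, Theorem 1.1). Suppose all linear forms of a centered vector in $\mathbb R^h$ satisfy (2). Then the empirical second moment matrix of $n_0$ independent copies dominates half the covariance matrix with probability at least $7/8$, provided $n_0$ exceeds an absolute constant times $Kh$.

Fix $l$, $F$ and $k\in F$, with $\mathrm{pa}_l\subseteq F\subseteq\mathrm{an}_l$ and $|F|\le2J$. Consider one block, of size $n_0=\lfloor n/N\rfloor$. With probability at least $7/8$, its second moment matrix satisfies $\widehat\Sigma_{FF}\succeq\Sigma_{FF}/2$.

The noise $\epsilon_l$ is independent of $x_F$. Conditionally on such a design, the least squares coefficient of $x_k$ therefore has mean $\beta_{lk}$ and variance

$$
\sigma_l^2(\widehat\Sigma_{FF}^{-1})_{kk}/n_0\le2KL/n_0 .
$$

For a large enough $C^*$ we have $n_0\ge64KL/b_0^2$. By Chebyshev's inequality, the block estimate is then at distance less than $b_0/2$ from $\beta_{lk}$ with overall probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $\exp(-N/8)\le p^{-2J-2}$.

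There are at most $p^{2J+1}$ triples $(l,F,k)$. So with probability at least $1-1/p$, we have $\widehat Q_l(F)=\mathrm{pa}_l$ for all the pairs $(l,F)$ above. Intersect this event with that of Theorem 2. Then $Q=\mathrm{pa}_l$ passes Step 4. If any $Q$ passes, taking $F=Q\cup\mathrm{pa}_l$ gives $Q=\widehat Q_l(F)=\mathrm{pa}_l$. $\blacksquare$

### A.4 Proof of Theorem 3

Fix $k\in F$ with $|F|\le2J$. For $v$ supported on $F$, put $u=A^\top v$. Then $v=W^\top u$, the vector $u$ is supported on $\mathrm{An}(F)$, and $v^\top\Sigma v\ge\|u\|^2/K$. Hence

$$
(\Sigma_{FF}^{-1})_{kk}=\sup_{v\ne0}\frac{v_k^2}{v^\top\Sigma v}\le K\sup_{v\ne0}\frac{v_k^2}{\|u\|^2}. \tag{3}
$$

**Part (i).** Let $\phi\in\mathbb R^p$ satisfy $\phi_k=1$ and vanish on $F\setminus\{k\}$. Then $v_k=\phi^\top v=(W\phi)^\top u$. By (3) and the Cauchy–Schwarz inequality,

$$
(\Sigma_{FF}^{-1})_{kk}\le K\,\mathcal E(\phi),\qquad \mathcal E(\phi)=\sum_{j\in\mathrm{An}(F)}(W\phi)_j^2. \tag{4}
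$$

The number of nodes that reach $F$ by a path of at most $r$ edges is at most

$$
2J(1+J+\dots+J^r)\le4J^{r+1}. \tag{5}
$$

We apply (4) with three choices of $\phi$.

*First choice.* Let $\phi$ be the indicator of $k$. Then

$$
\mathcal E(\phi)\le1+b^2|\mathrm{ch}_k\cap\mathrm{An}(F)|\le1+b^2\min\{d,4J^T\}.
$$

This proves the bound in terms of $d$. It also proves $L\le C\Gamma_T$ when $b>1/\sqrt J$.

*Second choice.* Define $\psi$ recursively along a causal ordering by

$$
\psi_k=1,\qquad \psi_j=0\quad(j\in F\setminus\{k\}),\qquad \psi_j=\sum_{i\in\mathrm{pa}_j}\beta_{ji}\psi_i\quad(j\notin F).
$$

It vanishes outside $\{k\}\cup\mathrm{de}_k$. For $j$ in that set, let $h_j\le T-1$ be the length of the longest path from $k$ to $j$. Along an edge $i\to j$ inside the set, $h_i\le h_j-1$. With $\lambda=\max\{1,bJ\}$, induction gives

$$
|\psi_j|\le\lambda^{h_j},\qquad \sum_{i\in\mathrm{pa}_j}|\beta_{ji}\psi_i|\le\lambda^{h_j}.
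$$

The vector $W\psi$ vanishes outside $F$ and equals one at $k$. So $\mathcal E(\psi)\le2J\lambda^{2T}$, which proves $L\le C\Gamma_T$ when $b<1/\sqrt J$.

*Third choice.* Let $b=1/\sqrt J$, so that $\lambda=bJ=\sqrt J$. Put $\chi(h)=\max\{1-2h/T,0\}$. Let $\phi_j=\chi(h_j)\psi_j$ on $\{k\}\cup\mathrm{de}_k$, and $\phi_j=0$ elsewhere. Then $W\phi$ vanishes outside $\{k\}\cup\mathrm{de}_k$ and equals one at $k$.

For $j\in\mathrm{de}_k\setminus F$, summing over the parents of $j$ in $\{k\}\cup\mathrm{de}_k$ gives

$$
|(W\phi)_j|=\Big|\sum_i\beta_{ji}\{\chi(h_j)-\chi(h_i)\}\psi_i\Big|
\le\frac{2\lambda^{h_j}}{T}\max_{r=1,2,\dots}r\lambda^{1-r}\le\frac{3\lambda^{h_j}}{T},
$$

where the last step uses $\lambda\ge\sqrt2$. A node $j\in\mathrm{An}(F)$ with $h_j=h$ reaches $F$ in at most $T-1-h$ steps. By (5), there are at most $4J^{T-h}$ such nodes.

For $j\in F\setminus\{k\}$ we have $|(W\phi)_j|\le\lambda^{1+T/2}$, since $|\phi_i|\le\lambda^{T/2}$ for all $i$. Altogether,

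$$
\mathcal E(\phi)\le1+\sum_{h=1}^{T-1}4J^{T-h}\,\frac{9J^h}{T^2}+2J^{2+T/2}\le C\,\frac{J^T}{T},
$$

because $T\le2J^{T/2}$. This proves (i).

**Part (ii).** Let $\gamma=(\beta_{jk})_{j\in\mathrm{ch}_k}$. The identity $v=W^\top u$ gives

$$
v_k=u_k-\gamma^\top u_{\mathrm{ch}_k}.
$$

The vector $u_{\mathrm{ch}_k}$ lies in the span $\mathcal U$ of the at most $2J$ vectors $(a_{fj})_{j\in\mathrm{ch}_k}$, $f\in F$. If $\Pi$ is the orthogonal projection onto $\mathcal U$, then

$$
v_k^2\le(1+\|\Pi\gamma\|^2)\|u\|^2. \tag{6}
$$

No path starting at a child of $k$ uses an edge leaving $k$. So $\mathcal U$ is independent of $\gamma$. Condition on $\mathcal U$, and take a $1/2$-net of its unit sphere with at most $5^{2J}$ points. The norm $\|\Pi\gamma\|$ is at most twice the largest inner product of $\gamma$ with a point of the net. Hoeffding's inequality gives

$$
P(\|\Pi\gamma\|>t)\le5^{2J}\exp\{-t^2/(8b^2)\}.
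$$

Choose $t^2=8b^2\{2J\log5+(2J+1)\log p\}$, and take a union bound over the at most $p^{2J}$ pairs $(F,k)$. By (3) and (6), $L\le K(1+t^2)$ with probability at least $1-1/p$. $\blacksquare$

### A.5 Proof of Lemma 3

Put $\lambda=bJ>1$.

*The widths.* We construct $q(0),\dots,q(H)$ with $q(H)=0$ and $0<q(t-1)-q(t)\le1$, such that

$$
\sum_{t=0}^H\lambda^{-2t}J^{-q(t)}\le\frac{C}{\Gamma_H},\qquad
\sum_{t=0}^H(t+1)J^{q(t)}\le C\,\Gamma_H. \tag{7}
$$

- If $\lambda^2>J$, take $q(t)=H-t$. The first sum is $J^{-H}\sum_t(J/\lambda^2)^t$, and $J^{q(t)}=\Gamma_HJ^{-t}$.
- If $\lambda^2<J$, put $\alpha=\log_J\lambda^2\in(0,1)$ and $\nu=\min\{\alpha,1-\alpha\}/2$. Take $q(t)=\alpha(H-t)+\nu\min\{t,H-t\}$. The first sum is $\lambda^{-2H}\sum_tJ^{-\nu\min\{t,H-t\}}$, and $J^{q(t)}\le\Gamma_HJ^{-(\alpha-\nu)t}$.
- If $\lambda^2=J$, take $q(t)=\min\{H-t,\ H-\log_JH-t/2\}$. Here $q(H)=0$, since $\log_JH\le H/2$ for $H\ge4$. The first sum is at most $J^{-H}\sum_t(1+HJ^{-t/2})$, and $J^{q(t)}\le\Gamma_HJ^{-t/2}$.

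In each case (7) follows by summing geometric series. Put $m_t=J^{\lceil q(t)\rceil}$. Then $m_H=1$, $m_t\ge J$ for $t<H$, and $m_t\in\{m_{t-1},m_{t-1}/J\}$.

*The graph.* It consists of $o$ and levels $0,\dots,H$, where level $t$ has $m_t$ nodes. Each node of level $0$ has the single parent $o$. For $t\ge1$, split level $t-1$ into groups of $J$ nodes. Each group is the parent set of $J$ nodes of level $t$ if $m_t=m_{t-1}$, and of one node otherwise. Let $z$ be the node of level $H$. Since $m_t\le J^{q(t)+1}$, property (i) follows from (7).

*The weights.* Let $\rho=\min\{1/4,1-b_0/b\}$. Let $\mathcal B$ require each edge entering level $t$ to have weight in $[b(1-\rho2^{-t}),b]$. This interval has $\mu$-measure at least $\rho2^{-t-1}$, and at most $Jm_t$ edges enter level $t$. By (7),

$$
-\log P(\mathcal B)\le\sum_{t=0}^HJm_t\{(t+1)\log2+\log(1/\rho)\}\le C\,\Gamma_H,
$$

which is (ii).

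*The output.* Suppose first that all weights equal $b$. The averages of the variables and noises over the levels satisfy

$$
\bar x_0=bx_o+\bar\epsilon_0,\qquad \bar x_t=\lambda\bar x_{t-1}+\bar\epsilon_t .
$$

Since $x_z=\bar x_H$, the total effect on $z$ is $b\lambda^H$ for $o$, and $\lambda^{H-t}/m_t$ for each node of level $t$.

For weights in $\mathcal B$, each path product is multiplied by a factor between $\prod_t(1-\rho2^{-t})\ge1/2$ and $1$. So $g=a_{zo}\ge b\lambda^H/2$, and $\xi=x_z/g-x_o$ satisfies

$$
E\xi^2\le\frac1{g^2}\sum_{t=0}^H\frac{\lambda^{2(H-t)}}{m_t}\le\frac4{b^2}\sum_{t=0}^H\frac{\lambda^{-2t}}{m_t}\le\frac{C}{\Gamma_H}.
$$

The noise of $z$ alone contributes $g^{-2}$ to $E\xi^2$. This proves (iii). $\blacksquare$

### A.6 Proof of Theorem 4

The Kullback–Leibler divergence between the unit variance Laplace law and its shift by $t$ is

$$
\exp(-\sqrt2|t|)+\sqrt2|t|-1\le t^2 .
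$$

Suppose two models with this noise differ only in the coefficient vectors $\beta_y$ and $\beta'_y$ of one leaf $y$. The laws $P$ and $P'$ of their $n$ observations then satisfy

$$
\mathrm{KL}(P\,\|\,P')\le n\,E\big[\{(\beta_y-\beta_y')^\top x\}^2\big]. \tag{8}
$$

We use three standard inequalities (Tsybakov, 2009, Chapter 2).

- *Fano.* If $\mathrm{KL}(P_i\|P_0)\le\alpha$ for $i=1,\dots,M$, any rule for identifying $i$ has average error at least $1-(\alpha+\log2)/\log M$.
- *Pinsker.* Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *Bretagnolle–Huber.* $\int\min(dP,dP')\ge\tfrac12\exp\{-\mathrm{KL}(P\|P')\}$.

Put $m=d$ for part (i), and $m=\min\{d,\tfrac12\log p\}$ for part (ii). Let $H$ be the largest integer with

$$
4\le H\le T-3,\qquad 2C_1\Gamma_H\le m .
$$

If $D_0$ is large, then $bJ>1$ and such an $H$ exists. Since $\Gamma_{h+1}\le J\Gamma_h$ for all $h$, maximality gives $\Gamma_H\ge cD$, with $c$ independent of $D_0$.

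Take the amplifier of Lemma 3, and let $s\le m/2$ be its number of nodes. For weights in $\mathcal B$ we have $g^2\ge\Gamma_H/C_1$. Increasing $D_0$, we may therefore assume

$$
b/g\le(b-b_0)/2. \tag{9}
$$

Each graph below consists of isolated nodes and disjoint amplifiers with added leaves. Each added leaf has parent $z$, and possibly also parent $o$. Every component will have at most $2s\le d$ nodes and at most $H+3\le T$ layers, so the graph belongs to $\mathbb G(p,T,d)$. The optional edges from $o$ do not change any ancestor set.

**Part (i).** Fix weights in $\mathcal B$, and add $s$ leaves to each of $\lfloor p/(2s)\rfloor$ amplifiers. This gives $M\ge p/4$ added leaves. In the base model, each of them satisfies $x_y=bx_z+\epsilon_y$. To *switch* a leaf is to replace its equation by

$$
x_y=(b-b/g)x_z+bx_o+\epsilon_y=bx_z-b\xi+\epsilon_y .
$$

The new weights lie in $[b_0,b]$ by (9). By (8), two models that differ by one switch have divergence at most $nb^2C_1/\Gamma_H$.

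The $M$ models with exactly one switched leaf have distinct graphs. Fano's inequality, with the base model as $P_0$, gives error at least $1/2$ when $n\le cD\log p$. Here we use that $p\ge D_0$ is large.

For the second statement, switch each leaf independently with probability $1/2$. If $n\le cD$, Pinsker's inequality bounds by $1/2$ the total variation distance between models that differ by one switch. Each optional edge is therefore misjudged with probability at least $1/4$. The expected number of errors is at least $M/4\ge p/16$.

**Part (ii).** Add one leaf $y$ to each of $M=\lfloor p/\log p\rfloor$ amplifiers. These components fit, since $s+1\le\log p$. Include the edge $o\to y$ independently in each component with probability $1/2$, and draw all weights from $\mu$. It suffices to bound the success probability averaged over this random graph.

Consider one component. Let $\omega$ be the weights of its amplifier, $\gamma$ the weight of $z\to y$, and $w$ the weight of $o\to y$. Let $\pi$ be their product law. Write $P_0^{\omega,\gamma}$ and $P_1^{\omega,\gamma,w}$ for the laws of the component's data without and with the optional edge. Write $\bar P_0$ and $\bar P_1$ for their averages over the weights. The set

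$$
\mathcal H=\{\omega\in\mathcal B,\ \ \gamma\in[b_0,(b_0+b)/2],\ \ w\in[b_0,b]\}
$$

has $\pi(\mathcal H)\ge\exp(-C_1\Gamma_H)/8\ge p^{-1/4}/8$.

On $\mathcal H$, inequality (9) gives $\gamma+w/g\in[b_0,b]$. For fixed $(\omega,w)$, the map $\gamma\mapsto\gamma+w/g$ is a translation inside an interval on which $\mu$ has constant density. Consequently, as measures,

$$
\bar P_0\ge\int_{\mathcal H}P_0^{\omega,\gamma+w/g}\,d\pi,\qquad
\bar P_1\ge\int_{\mathcal H}P_1^{\omega,\gamma,w}\,d\pi .
$$

The equations for $x_y$ in the two integrands differ by $w\xi$. By (8), their divergence is at most $nb^2C_1/\Gamma_H$. This is at most $\tfrac14\log p$ when $n\le cD\log p$. The Bretagnolle–Huber inequality gives

$$
\int\min(d\bar P_0,d\bar P_1)\ge\pi(\mathcal H)\cdot\tfrac12p^{-1/4}\ge\frac1{16\sqrt p}.
$$

The Bayes error for one component is half the left-hand side. The components are independent, so the best probability of deciding all of them correctly is the product of their Bayes success probabilities. It is at most

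$$
\Big(1-\frac1{32\sqrt p}\Big)^{M}\le\exp\Big(-\frac{\lfloor p/\log p\rfloor}{32\sqrt p}\Big).
$$

This is below $1/2$ when $\log p\ge D_0$ and $D_0$ is large. $\blacksquare$

### A.7 Proofs of Theorem 5 and Corollary 1

The upper bound on $n_{\rm layer}$ is Theorem 2. The other upper bounds, and Corollary 1, follow by substituting Theorem 3 into Lemma 2. For random weights, apply Lemma 2 conditionally on the weights. Under $\mu$, the signs are uniform and independent of the magnitudes, so Theorem 3(ii) applies and adds $1/p$ to the error probability.

For the lower bounds, first consider the $p-1$ graphs with a single edge $k\to1$, with Laplace noise. They belong to $\mathbb G(p,T,d)$ and have distinct layers. By (8), each has divergence at most $nb^2$ from the empty graph, whatever its weight. By convexity, the same bound holds after averaging over a random weight. Fano's inequality shows that all three sample sizes are at least $c\log p$.

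This proves the lower bound on $n_{\rm layer}$. It also proves the other two lower bounds whenever the corresponding $D$ is less than $D_0$. For $D\ge D_0$, they are given by Theorem 4. $\blacksquare$
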